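# Correlated Signals and a Sharp Threshold for Dominant Truth Serums

Claude

*Autonomous unpublished manuscript*

A dominant truth serum pays for unverifiable binary signals so that honesty is a best response to any reporting rules of the other agents, and the only best response when they are honest. Existing constructions need a known non-uniform prior $(\mathcal P_0,\mathcal P_1)$ and signals that are independent given the ground truth. This paper asks: *How much correlation can a dominant truth serum tolerate?* We let error rates depend arbitrarily on the task and the agent. We assume that the ground truth explains at least a fraction $\rho$ of the variance, across tasks, of each agent's probability of observing 1. A dominant truth serum exists if and only if $\rho>1/(2\max\{\mathcal P_0,\mathcal P_1\})$, whereas strict truthfulness in equilibrium is possible if and only if $\rho>1/2$. Above the threshold our mechanism is exact, has bounded payments and uses polynomially many tasks. For fixed $\rho<1$ above the threshold and agents who beat chance by a margin $\gamma$, the least number of agents is $\Theta(\gamma^{-2}/\log(1/\gamma))$, and the least number of reports per task is $\Theta(1/\gamma)$.

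## 1 INTRODUCTION

People who judge the same item tend to make the same mistakes. Graders are impressed by the same polished but wrong solution, and radiologists overlook the same faint shadow. A designer who cannot verify answers sees only agreement, and only part of that agreement is due to the truth.

Liu and Chen [2018] showed that a little knowledge can replace verification. Their *dominant truth serum* (DTS) assigns each task to three agents and combines matching frequencies with the known prior to learn the error rates of a reference report. It then pays by a surrogate scoring rule. Because $\mathcal P_0\ne\mathcal P_1$, the designer can tell whether the peers have flipped their signals. An agent therefore strictly prefers honesty even when everybody else lies.

This argument uses conditional independence. Section 5 of their paper proposes an extension to correlated signals, but it does not settle that case. Its Lemma 5.1 says that correlation does not change the matching probability $\Pr[z_1=z_2\mid y]$, whereas this probability changes by $2\,\mathrm{Cov}(z_1,z_2\mid y)$. Its Assumption 1, applied to exchangeable references, already forces them to be conditionally independent. Task-dependent error rates are treated there only by a linear approximation. We therefore ask:

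*How much correlation can a dominant truth serum tolerate?*

The answer depends on the *validity* $\rho$, the share of the systematic variation in an agent's signal that is due to the ground truth. Conditional independence is the case $\rho=1$. There are three regimes.

| Validity | Best possible guarantee |
|---|---|
| $\rho\le\frac12$ | No strictly truthful mechanism |
| $\frac12<\rho\le\frac1{2\max\{\mathcal P_0,\mathcal P_1\}}$ | Strictly truthful equilibrium, but no DTS |
| $\rho>\frac1{2\max\{\mathcal P_0,\mathcal P_1\}}$ | Exact DTS with finitely many agents and tasks |

For an event of probability $0.1$, the truth must explain more than $5/9$ of the variation. For a fair event the threshold is 1, which recovers the condition $\mathcal P_0\neq\mathcal P_1$.

Correlation also changes the resources needed. Fix $\rho<1$ above the threshold, and let $\gamma$ be the margin by which agents beat chance. Then $\Theta(1/\gamma)$ reports per task and $\Theta(\gamma^{-2}/\log(1/\gamma))$ agents are necessary, and one mechanism attains both bounds. In particular, for weak agents no design with three reports per task tolerates even a small fixed amount of correlation.

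Section 2 gives the model, and Section 3 proves the impossibility results in the table. Section 4 constructs the mechanism. Section 5 proves the matching lower bounds, and Section 6 discusses scope.

### 1.1 Related work

The closest work is [Liu and Chen, 2018]. Its revised version and [Liu et al., 2023] reduce the designer's knowledge of the prior to one bit, but keep conditional independence. Our payment multiplies the agreement score of Dasgupta and Ghosh [2013] by a learned sign. That score and its extensions [Shnayder et al., 2016, Mandal et al., 2016], the latter for heterogeneous tasks, are truthful in equilibrium. Zheng et al. [2021] study which knowledge permits a strictly truthful equilibrium.

The determinant mechanism of Kong [2020] is dominantly truthful under every joint distribution. However, it pays flipping exactly as much as honesty, as does every mutual information; see [Aznag et al., 2026, Kong, 2026] for recent results on that class. Our question is when this tie can be broken without losing dominance. From Kong we borrow the ideas of estimating polynomials on disjoint tasks and of removing unknown signs by even powers.

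Crowdsourcing models in the tradition of Dawid and Skene [1979] usually resolve the flip by assuming that the crowd is better than random [Bonald and Combes, 2017]. That assumption is unavailable against strategic peers.

Three further tools come from elsewhere. The sine transform is a classical measure of asymmetry [Feuerverger and Mureika, 1977]. Our normalization is a form of the triad formula of factor analysis [Spearman, 1927]. Our lower bound combines convex duality with complex analysis, as in work on population recovery [Polyanskiy et al., 2017].

## 2 OUR MODEL

### 2.1 Model of information

There are $N\ge2$ agents. Each task has an unobserved type $x$, drawn independently from an unknown distribution. The type determines the ground truth $y\in\{0,1\}$. We name the labels so that
$$0<p:=\mathcal P_1\le \tfrac12,\qquad q:=\mathcal P_0=1-p.$$
Given $x$, the signals $s_j\in\{0,1\}$ are independent, with $\Pr[s_j=1\mid x]=\theta_j(x)$. We call such a specification a *model*. The functions $\theta_j$ are arbitrary, so every joint law of $(y,s_1,\dots,s_N)$ arises from some model.

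Let $e_{0,j}=\Pr[s_j=1\mid y=0]$ and $e_{1,j}=\Pr[s_j=0\mid y=1]$, and put $\sigma_j^2=\mathrm{Var}\,\theta_j(x)$. The *margin* and the *validity* of agent $j$ are
$$d_j=1-e_{0,j}-e_{1,j},\qquad \rho_j=\mathrm{Corr}(\theta_j(x),y)^2=\frac{pq\,d_j^2}{\sigma_j^2}.$$
If two agents share the function $\theta_j$, their signals have covariance $\sigma_j^2$, and $\rho_j$ is the fraction of it explained by $y$.

For $0<\rho\le1$ and $0<\gamma\le\frac12$, let $\mathcal M(\rho,\gamma)$ be the class of models with $\rho_j\ge\rho$ and $d_j\ge\gamma$ for every $j$. The designer knows only $p,\rho,\gamma$. Implied constants depend only on $p$ and $\rho$.

### 2.2 Model of elicitation

A mechanism draws $K<\infty$ tasks and assigns each to a set of agents, possibly at random. It collects binary reports $a_j$ and pays each agent an amount in $[0,1]$. Agents observe only their own signals.

As in the revised version of [Liu and Chen, 2018], which shows that dominance is impossible against unrestricted peers, strategies are *uniform*. On each task, independently,
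$$\Pr[a_j=1\mid s_j]=\alpha_j+\beta_js_j,\qquad \beta_j\in[-1,1].$$
Truth-telling is the only strategy with $\beta_j=1$, and flipping is the only one with $\beta_j=-1$.

**Definition 2.1.** A mechanism is *strictly truthful* on $\mathcal M(\rho,\gamma)$ if, in every model of the class, truth-telling is each agent's unique best uniform strategy when the others are truthful. It is a *dominant truth serum* (DTS) if, in addition, truth-telling is a best response to every profile of uniform strategies.

## 3 SCORING AGAINST A CORRELATED REFERENCE

### 3.1 The payment

To pay agent $i$, choose a reference agent and call her agent 0. Let $a_i$ and $z$ be their reports on a common task, and let $z'$ be her report on a second task. Let $\xi\in[-1,1]$ be computed from the peers' reports on further tasks. Agent $i$ receives
$$\varphi=\tfrac12+\tfrac12\,\xi\,(2a_i-1)(z-z').\tag{1}$$
Write $u_j=(\theta_j-\mathbb E\theta_j)/\sigma_j$, $r_{jl}=\mathbb E[u_ju_l]$ and $r=2\rho-1$.

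**Lemma 3.1.** *In every model of $\mathcal M(\rho,\gamma)$ we have $r\le r_{jl}\le1$, and*
$$\mathbb E\varphi=\tfrac12+\beta_i\cdot\beta_0\mathbb E[\xi]\cdot\sigma_0\sigma_ir_{0i}.\tag{2}$$

*Proof.* The unit vector $u_j\in L^2$ has a component $\sqrt{\rho_j}\ge\sqrt\rho$ along $(y-p)/\sqrt{pq}$. Its orthogonal component has norm at most $\sqrt{1-\rho}$. Cauchy–Schwarz gives $\rho-(1-\rho)\le r_{jl}\le1$. Independence across tasks gives $\mathbb E\varphi=\frac12+\mathbb E[\xi]\,\mathrm{Cov}(a_i,z)$. Conditioning on $x$ gives $\mathrm{Cov}(a_i,z)=\beta_i\beta_0\sigma_i\sigma_0r_{0i}$. □

**Theorem 3.2.** *A strictly truthful mechanism on $\mathcal M(\rho,\gamma)$ exists if and only if $\rho>1/2$.*

*Proof.* If $\rho>1/2$, use (1) with $\xi=1$.

For the converse, let the type consist of $y$ and an independent fair coin. On heads, $\theta_1=y$ and $\theta_j=p$ for all $j>1$. On tails, $\theta_1=p$ and $\theta_j=y$ for all $j>1$. Every agent has $d_j=1/2$ and $\sigma_j^2=pq/2$, so $\rho_j=1/2$. Given the coin and the other signals, $s_1$ is Bernoulli$(p)$. Agent 1 thus loses nothing by reporting a fresh Bernoulli$(p)$ variable. □

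### 3.2 The obstacle to dominance

Call a law on binary vectors *symmetric* if flipping all coordinates preserves it.

**Lemma 3.3.** *Consider a DTS and a model in its class. Suppose that, for each set of agents that may share a task, the law of their signals is within total variation distance $\eta$ of its flip. Then, against truthful peers, truth-telling beats flipping by at most $2K\eta$. In particular, these laws cannot all be symmetric.*

*Proof.* Let $U(\cdot,\cdot)$ be an agent's expected payment as a function of his own strategy and the common strategy of the others. Write $\mathsf t$ for truth-telling and $\mathsf f$ for flipping. Flipping every signal exchanges $(\mathsf t,\mathsf t)$ with $(\mathsf f,\mathsf f)$, and $(\mathsf t,\mathsf f)$ with $(\mathsf f,\mathsf t)$. Given the assignment, it changes the law of all the signals by at most $K\eta$. Using dominance in the middle step,
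$$U(\mathsf t,\mathsf t)\le U(\mathsf f,\mathsf f)+K\eta\le U(\mathsf t,\mathsf f)+K\eta\le U(\mathsf f,\mathsf t)+2K\eta.$$
For $\eta=0$ this contradicts strict truthfulness. □

**Theorem 3.4.** *If $\rho\le1/(2q)$, there is no DTS on $\mathcal M(\rho,\gamma)$, for any numbers of agents and tasks.*

*Proof.* Give all agents the same $\theta$. Let $(y,\theta)$ equal $(1,1)$, $(0,0)$ and $(0,\frac12)$ with probabilities $p$, $p$ and $1-2p$. Then $d_j=1/(2q)\ge\gamma$ and $\sigma_j^2=p/2$, so $\rho_j=1/(2q)$. Since $\theta$ and $1-\theta$ have the same law, the signal law is symmetric. Apply Lemma 3.3. □

## 4 A DOMINANT TRUTH SERUM ABOVE THE THRESHOLD

Throughout this section $\rho>1/(2q)$. By (2), we need a variable $\xi$ such that $\beta_0\mathbb E\xi$ is never negative and is positive when the peers are truthful. Set
$$\Delta=p\big(\sqrt{2q\rho}-1\big)\in(0,1),\qquad \sigma=\gamma\sqrt{pq}\le\tfrac14,\qquad A=\frac5{r^3},\qquad R=\frac{1}{r^{3/2}\sigma}.$$
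Note that $\sigma_j\ge\sigma$, so $|u_j|\le1/\sigma$. Let $n$ be the least odd integer satisfying the first condition below, and define $k$ by the second:
$$n\ge A\max\Big\{\frac1{\sigma^2\ln(1/\sigma)},\ \frac1{\Delta\sigma}\Big\},\qquad k=\big\lceil18R+\log_2(1/\Delta)\big\rceil.\tag{3}$$
Thus $n=O(\gamma^{-2}/\log(1/\gamma))$ and $k=O(1/\gamma)$.

### 4.1 A sine test

Under conditional independence, a third moment reveals whether the peers have flipped. With correlation, a few misleading tasks can reverse that moment. We use a sine instead.

**Lemma 4.1.** *Every square-integrable $v$ with mean zero satisfies*
$$\mathbb E\sin(\pi v)\le\pi\big(\mathbb Ev^2+2p-4\,\mathbb E[vy]\big).$$

*Proof.* We first show that $\sin\pi t\le\pi(t+t^2)$ for all real $t$. Both sides are unchanged by $t\mapsto-1-t$, so assume $t\ge-\frac12$. For $t\ge0$, use $\sin\pi t\le\pi t$. For $t=-s$ with $0\le s\le\frac12$, use
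$$\sin\pi s\ge\pi s(1-\pi^2s^2/6)\ge\pi s(1-s).$$
Now apply the inequality at $t=v$ when $y=0$, and at $t=1-v$ when $y=1$. This gives $\sin\pi v\le\pi\big(v+v^2+y(2-4v)\big)$. Take expectations. □

If $\mathbb Ev^2=2p$ and $\mathrm{Corr}(v,y)\ge\sqrt\rho$, the right side is at most $-4\pi\Delta$. A single frequency therefore distinguishes $v$ from $-v$ all the way down to the threshold of Theorem 3.4.

### 4.2 Running the test on reports

Besides agent 0, take a *panel* of $n$ peers, numbered $1,\dots,n$. Their reports on one task have the moments
$$\mu_j=\mathbb Ea_j,\qquad C_{jl}=\mathrm{Cov}(a_j,a_l),\qquad M_J=\mathbb E\prod_{j\in J}(a_j-\mu_j)\quad(J\subseteq[n]).$$
With $b_j=\beta_j\sigma_j$, we have $\mathbb E[a_j-\mu_j\mid x]=b_ju_j$, and $C_{jl}=b_jb_lr_{jl}$ for $j\neq l$. Hence $\Gamma:=\prod_{j=1}^nC_{0j}$ is nonzero exactly when $\beta_0,\dots,\beta_n$ are all nonzero. In that case define
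$$V=\frac1{n(n-1)}\sum_{j\ne l\in[n]}\frac{C_{jl}}{C_{0j}C_{0l}},\qquad w_j=\frac{\sqrt{2p/V}}{C_{0j}}.\tag{4}$$
Each summand equals $r_{jl}/(b_0^2r_{0j}r_{0l})$. Since $|b_0|\le\frac12$, we have $b_0^2V\ge r$ and $V\ge4r$.

With $\iota=\sqrt{-1}$, put
$$F(a;w,\mu)=-\,\mathrm{Im}\prod_{j=1}^n\Big(1+\frac{\iota\pi}{n}w_j(a_j-\mu_j)\Big).$$
Its expectation is
$$\Psi=\sum_{|J|\text{ odd}}(-1)^{(|J|+1)/2}\Big(\frac\pi n\Big)^{|J|}M_J\prod_{j\in J}w_j .$$
Let $\Psi_k$ be the part of this sum with $|J|\le k$.

**Theorem 4.2.** *In every model of $\mathcal M(\rho,\gamma)$ and under every profile with $\Gamma\ne0$,*
$$\mathrm{sgn}(\beta_0)\Psi\ge10\Delta\qquad\text{and}\qquad\mathrm{sgn}(\beta_0)\Psi_k\ge9\Delta.$$

*Proof.* *The strategies cancel.* By (4), $w_jb_j=\mathrm{sgn}(\beta_0)\lambda_j$, where
$$0<\lambda_j:=\frac{1}{r_{0j}}\sqrt{\frac{2p}{b_0^2V}}\le r^{-3/2}.\tag{5}$$
Put $v_j=\lambda_ju_j$, so that $|v_j|\le R$, and put $t_j=\pi v_j/n$. The reports are independent given $x$, so
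$$\mathrm{sgn}(\beta_0)\Psi=-\mathbb E\,\mathrm{Im}\prod_j(1+\iota t_j).$$

*The average passes the sine test.* Let $v=\frac1n\sum_jv_j$. By (4) and (5), the average of $\mathbb E[v_jv_l]$ over $j\ne l$ is $2p$. Since $\mathbb E[v_jv_l]\le(\lambda_j^2+\lambda_l^2)/2$, we get $2p\le\frac1n\sum_j\lambda_j^2\le r^{-3}$. The identity $\mathbb Ev^2=\frac{n-1}n2p+\frac1{n^2}\sum_j\lambda_j^2$ then gives
$$2p\le\mathbb Ev^2\le2p+\frac1{nr^3}.$$
By the triangle inequality in $L^2$,
$$\mathbb E[vy]=\frac1n\sum_j\lambda_j\sqrt{pq\rho_j}\ \ge\ \sqrt{pq\rho}\,\sqrt{\mathbb Ev^2}\ \ge\ p\sqrt{2q\rho}.$$
Lemma 4.1 and (3) yield $\mathbb E\sin\pi v\le-4\pi\Delta+A/n\le-(4\pi-1)\Delta$.

*The product approximates the exponential.* Let $Z=\frac12\sum_jt_j^2$. Since $|1+\iota t-e^{\iota t}|\le t^2/2$,
$$\Big|\prod_j(1+\iota t_j)-e^{\iota\pi v}\Big|\le\prod_j(1+t_j^2/2)-1\le Ze^Z.$$
We have $\mathbb EZ\le A/n$, and always $Z\le A/(n\sigma^2)\le\ln(1/\sigma)$. The expected error is thus at most $A/(n\sigma)\le\Delta$. Hence $\mathrm{sgn}(\beta_0)\Psi\ge(4\pi-2)\Delta\ge10\Delta$.

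*Truncation.* We have $|M_J\prod_{J}w_j|=|\mathbb E\prod_Jv_j|\le R^{|J|}$. Since $k\ge2e\pi R$,
$$|\Psi-\Psi_k|\le\sum_{l>k}\frac{(\pi R)^l}{l!}\le\sum_{l>k}2^{-l}\le\Delta.\qquad\square$$

### 4.3 Exact dominance

Substituting estimates into $\Psi$ would give only approximate dominance, because peers can make $\Gamma$ arbitrarily small. We clear denominators instead:
$$P:=\Gamma^{n+1}V^{n/2}\Psi_k=\sum_{\substack{|J|\text{ odd}\\|J|\le k}}(-1)^{(|J|+1)/2}\Big(\frac{\pi\sqrt{2p}}n\Big)^{|J|}M_J\,\frac{\Gamma^{n+1}V^{(n-|J|)/2}}{\prod_{j\in J}C_{0j}}.\tag{6}$$
The exponent $(n-|J|)/2$ is an integer. Expand that power of $V$ as an average of products of the ratios in (4). In each resulting term, $C_{0j}$ occurs at most $(n+1)/2$ times in the denominator and $n+1$ times in the numerator.

Thus $P$ is a weighted sum of monomials. Each is a product of one $M_J$ and at most $n(n+1)$ covariances, including every $C_{0j}$. The absolute weights sum to at most $(1+\pi/n)^n\le e^\pi$. This polynomial also defines $P$ when $\Gamma=0$, and there it vanishes.

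---
**Mechanism 1: Learning the sign of the reference**

1. Select each monomial with probability $e^{-\pi}$ times its absolute weight. With the remaining probability, output $\xi_0=0$.
2. Estimate each factor on its own fresh tasks:
   - for $C_{jl}$, use $\frac12(a_j(t)-a_j(t'))(a_l(t)-a_l(t'))$ on two tasks $t,t'$;
   - for $M_J$, use $\prod_{j\in J}(a_j(t)-a_j(t^{(j)}))$ on $|J|+1$ distinct tasks.
3. Output as $\xi_0$ the product of these estimates, times the sign of the weight.
---

The estimates are independent, unbiased and lie in $[-1,1]$, so $\mathbb E\xi_0=e^{-\pi}P$. Because $n+1$ is even, $V\ge r$ and $9e^{-\pi}>\frac13$, Theorem 4.2 gives
$$\mathbb E\xi_0=0\ \text{ if }\Gamma=0,\qquad \mathrm{sgn}(\beta_0)\,\mathbb E\xi_0\ge\tfrac13\Delta r^{n/2}\Gamma^{n+1}>0\ \text{ otherwise}.\tag{7}$$

---
**Mechanism 2: DTS for correlated signals**

For each agent $i$, using a separate batch of tasks:

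1. Draw a reference agent and a panel uniformly from the other agents.
2. Compute $\xi=\xi_0$ by Mechanism 1.
3. Pay agent $i$ by (1).
---

**Theorem 4.3.** *If $\rho>1/(2q)$ and $N\ge n+2$, Mechanism 2 is a DTS on $\mathcal M(\rho,\gamma)$. Each batch has $O(n^2)$ tasks, and each task goes to at most $k$ agents. Truth-telling is the unique best uniform strategy whenever at least $n+1$ other agents have $\beta_j\neq0$.*

*Proof.* By (2) and (7), the expected payment is affine in $\beta_i$, with nonnegative slope for every choice of reference and panel. The slope is positive when all the chosen agents have $\beta_j\ne0$. The counts follow from step 2 of Mechanism 1. □

**Remark 1.** *Non-uniform deviations do not help agent $i$ either. His payment uses only one of his reports, and his signals on other tasks are independent of his batch. They can serve only as private randomness.*

### 4.4 Strong incentives with polynomially many tasks

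The bound in (7) is tiny. The next result recovers almost the whole incentive available to a designer who is told the sign of $\beta_0$, while keeping dominance exact.

**Theorem 4.4.** *For $0<\delta<1$, the variable $\xi_0$ can be replaced by a variable $\xi\in[-1,1]$ with the following properties. It uses $\mathrm{poly}(1/\gamma,\log(1/\delta))$ tasks, each assigned to at most $n+1$ agents. The incentive guarantees of Theorem 4.3 still hold. Moreover, $\beta_0\mathbb E\xi\ge1-\delta$ whenever each peer tells the truth or flips.*

By (2), truth-telling then beats flipping by at least $2(1-\delta)(2\rho-1)pq\gamma^2$. The proof is in the Appendix. It multiplies a plug-in test by a factor that vanishes at least as fast as $\Gamma^{n+1}$, so that (7) outweighs the test's errors under every profile.

## 5 HOW MANY AGENTS ARE NEEDED

**Theorem 5.1.** *Fix $p$ and $\rho<1$. There is $c>0$ such that, for each $\kappa\ge2$ and all sufficiently small $\gamma$, every DTS on $\mathcal M(\rho,\gamma)$ satisfies the following.*

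1. *With positive probability, it assigns some task to more than $c/\gamma$ agents.*
2. *It has more than $c/(2\gamma^2\ln(1/\gamma))$ agents.*
3. *If no task goes to more than $c/(\kappa\gamma^2\ln(1/\gamma))$ agents, then in some model truth-telling beats flipping by at most $2K\gamma^\kappa$ against truthful peers.*

Parts 1 and 2 match Theorem 4.3. Part 3 shows that the larger groups in Theorem 4.4 are necessary, up to a constant factor, for inverse-polynomial incentives with polynomially many tasks.

The idea is to start with conditionally independent signals and add a few *decoy* tasks, whose signals are unrelated to $y$, until the signal law is symmetric. Encode signals as $\pm1$, and put
$$g=4\gamma,\qquad\epsilon=pq(1-\rho)/2,\qquad h=200/\epsilon,\qquad B=\gamma^{-\kappa}.$$
For $|u|\le1/g$, let $Q_u$ be the law of $m$ independent signs with mean $gu$. Let $Q_*=qQ_{-p}+pQ_q$.

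**Lemma 5.2.** *Let $\gamma$ be sufficiently small, and suppose that (i) $m\le1/(hg)$ or (ii) $m\le1/(h^2g^2\ln B)$. Then there are finitely supported nonnegative measures $\nu$ on $[-1/g,1/g]$ and $\tau$ on $\{\pm1\}^m$, with $\tau=0$ in case (i), such that*
$$Q_*+\int Q_u\,d\nu+\tau\ \text{ is symmetric},\qquad\int(1+u^2)\,d\nu+B|\tau|\le\epsilon.$$

Here $|\tau|$ denotes total mass. The lemma is proved in the Appendix.

*Proof of Theorem 5.1.* Take $c=1/(16h^2)$. We turn the measures into a model, using $\tau$ only in part 2, where $m=N$. Let $t\le\epsilon$ be the total mass used.

Draw $y$ from the prior. Independently, with probability $1/(1+t)$, make the task ordinary, so that every sign has mean $g(y-p)$. Otherwise draw a decoy in proportion to the measures used. A decoy $u$ gives every sign the mean $gu$. A decoy $\omega\in\{\pm1\}^N$ sets the signals to $\omega$. Since $B\ge g^{-2}$,
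$$d_j=\frac g{2(1+t)}\ge\gamma,\qquad 4\sigma_j^2\le\mathbb E(2\theta_j-1)^2\le\frac{g^2(pq+\epsilon)}{1+t}.$$
Therefore
$$\rho_j\ge\frac{pq}{(1+\epsilon)(pq+\epsilon)}\ge1-\frac{2\epsilon}{pq}=\rho,$$
and the model lies in $\mathcal M(\rho,\gamma)$.

For part 1, use case (i) with $m=\lfloor c/\gamma\rfloor$. Every set of at most $m$ signals has a symmetric law.

For part 2, suppose $N$ is at most the stated bound, and use case (ii) with $\kappa=2$ and $m=N$. The law of all the signals is symmetric.

For part 3, use case (ii) with the largest admissible $m$, and omit $\tau$. The law of any set of at most $m$ signals is within total variation distance $|\tau|\le\gamma^\kappa$ of its flip.

Lemma 3.3 finishes each case. □

## 6 DISCUSSIONS AND CONCLUDING REMARKS

*Quality of information.* The 1/Prior score $S$ of Liu and Chen has expectation $1+\beta_id_i$ against the ground truth. For a fixed reference and panel, (2) becomes
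$$\mathbb E\varphi-\tfrac12=\big(\beta_0\mathbb E[\xi]\,\sigma_0\sqrt{pq}\big)\cdot\frac{r_{0i}}{\sqrt{\rho_i}}\cdot\big(\mathbb ES(a_i,y)-1\big).$$
The first factor does not depend on agent $i$, and the second lies in $[2\rho-1,\rho^{-1/2}]$. The payment thus measures quality up to a distortion that disappears at $\rho=1$.

*Predictions.* For $\rho<1$, no exact DTS elicits posterior probabilities. Compare a model in which every signal equals $y$ with one in which every signal equals $y'$. Here $y'=y$ with probability $t<1$, and otherwise $y'$ is a fresh draw from the prior. The second model has margin $t$ and validity $t^2$, so both models lie in the class for $t$ near 1. Their signal laws coincide. Against peers who report their signals as 0/1 predictions, strict truthfulness in the first model makes doing the same uniquely optimal in both. In the second model that report is not the posterior.

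*Limitations.* Each agent observes one signal per task. We do not cover agents who see a second, cheap signal and can choose to report it [Gao et al., 2016]; Yu and Zhang [2026] address that problem with audits. The polynomial in Theorem 4.4 has a large degree, and we have not determined the optimal number of tasks.

*Conclusion.* A known prior supports a dominant truth serum under arbitrary correlation exactly when the guaranteed validity exceeds $1/(2\max\{\mathcal P_0,\mathcal P_1\})$. Any fixed loss of validity, however small, raises the number of reports needed per task from a constant to order $1/\gamma$.

## REFERENCES

A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

T. Bonald and R. Combes. 2017. A minimax optimal algorithm for crowdsourcing. In *NeurIPS*.

A. Dasgupta and A. Ghosh. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*.

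A. P. Dawid and A. M. Skene. 1979. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

A. Feuerverger and R. A. Mureika. 1977. The empirical characteristic function and its applications. *Annals of Statistics* 5.

A. Gao, J. R. Wright, and K. Leyton-Brown. 2016. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042.

Y. Kong. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*.

Y. Kong. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

Y. Liu and Y. Chen. 2018. Surrogate scoring rules and a dominant truth serum for information elicitation. Revised as *Surrogate scoring rules and a uniform dominant truth serum*, arXiv:1802.09158.

Y. Liu, J. Wang, and Y. Chen. 2023. Surrogate scoring rules. *ACM Transactions on Economics and Computation*.

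D. Mandal, M. Leifer, D. C. Parkes, G. Pickard, and V. Shnayder. 2016. Peer prediction with heterogeneous tasks. arXiv:1612.00928.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

T. Ransford. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed truthfulness in multi-task peer prediction. In *EC*.

C. Spearman. 1927. *The Abilities of Man*. Macmillan.

F.-Y. Yu and Y. Zhang. 2026. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719.

S. Zheng, F.-Y. Yu, and Y. Chen. 2021. The limits of multi-task peer prediction. arXiv:2106.03176.

## APPENDIX

### PROOF OF THEOREM 4.4

We first build a test that may abstain but is rarely wrong.

**Lemma A.1.** *For $0<\eta<\frac12$, there is a statistic $T\in\{-1,0,1\}$ on $O(\sigma^{-34}\ln(n/\eta))$ tasks with two properties. If $\Gamma\neq0$, then $\Pr[T=-\mathrm{sgn}\,\beta_0]\le\eta$. If $|\beta_0|=\dots=|\beta_n|=1$, then $\Pr[T=\beta_0]\ge1-\eta$.*

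*Proof.* Let $\zeta=c_0\sigma^{17}$, for a small constant $c_0$. Estimate all $\mu_j$ and $C_{jl}$ by averaging reports and the two-task estimates of Mechanism 1. By Hoeffding's inequality, $O(\zeta^{-2}\ln(n/\eta))$ tasks make every error at most $\zeta$ with probability at least $1-\eta/2$. The analysis below is on this event.

Compute $\hat V$ and $\hat w_j$ from (4). Output 0 unless
$$|\hat C_{0j}|\ge r\sigma^2/2,\qquad\hat V\ge2r,\qquad|\hat w_j|\le2R\qquad\text{for all }j.\tag{8}$$
If (8) holds, output the sign of the average of $F(a;\hat w,\hat\mu)$ over $O(\sigma^{-18}\ln(1/\eta))$ fresh tasks.

Suppose that either the true or the estimated covariances satisfy the first two conditions in (8). Along the segment joining them, $|C_{0j}|\ge r\sigma^2/4$ and all entries lie in $[-1,1]$. Differentiating (4) shows that $V$ changes by $O(\zeta\sigma^{-6})$, so it stays above $r$. It then shows that each $w_j$ changes by $O(\zeta\sigma^{-8})$.

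If all $|\beta_j|=1$, the true values satisfy $|C_{0j}|\ge r\sigma^2$, $V\ge4r$ and $|w_j|=\lambda_j/\sigma_j\le R$. So (8) holds for small $c_0$.

Now take any profile for which (8) holds. The numbers $w_j(a_j-\mu_j)$ and $\hat w_j(a_j-\hat\mu_j)$ lie in $[-3R,3R]$ and differ by $O(\zeta\sigma^{-8})$. Any product of at most $n$ factors $1+\iota\pi t/n$ with $t\in[-3R,3R]$ has modulus at most
$$\exp\Big(\frac{9\pi^2R^2}{2n}\Big)\le\exp\Big(\frac{9A}{n\sigma^2}\Big)\le\sigma^{-9}.$$
Hence $|F(a;\hat w,\hat\mu)|\le\sigma^{-9}$. Replacing the factors one at a time gives, for small $c_0$,
$$|F(a;\hat w,\hat\mu)-F(a;w,\mu)|=O(\zeta\sigma^{-17})\le\Delta.$$
By Theorem 4.2, the second-stage mean has the sign of $\beta_0$ and magnitude at least $9\Delta$. By Hoeffding's inequality, the sample average has that sign with probability at least $1-\eta/2$. □

*The vanishing factor.* Put $D=n(n+1)$, and let $L$ be the least odd integer with $L\ge2(r\sigma^2)^{-2}\ln(8D/\delta)$. Randomly rounding the two-task estimate of $C_{0j}$ gives a $\pm1$ variable with mean $C_{0j}$. Let $\mathrm{maj}(C)$ be the mean of the majority of $L$ independent signs with mean $C$. Coupling with fair signs and Hoeffding's inequality give, respectively,
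$$|\mathrm{maj}(C)|\le L|C|,\qquad|\mathrm{maj}(C)|\ge1-2e^{-LC^2/2}.$$
Take $n+1$ independent majorities for each $j\in[n]$, and let $G$ be the product of all $D$ of them. Since $n+1$ is even,
$$0\le\mathbb EG=\prod_j\mathrm{maj}(C_{0j})^{n+1}\le L^D\Gamma^{n+1}.$$
If all $|\beta_j|=1$, then $\mathbb EG\ge(1-\delta/(4D))^D\ge1-\delta/4$.

*Combining the parts.* Take $\eta=\frac\delta{24}\Delta r^{n/2}L^{-D}$. Compute $T$, $G$ and $\xi_0$ on disjoint tasks, and set
$$\xi=(1-\delta/4)\,GT+(\delta/4)\,\xi_0.$$
If $\Gamma=0$, then $\mathbb E\xi=0$. Otherwise (7) and Lemma A.1 give
$$\mathrm{sgn}(\beta_0)\,\mathbb E\xi\ge\Gamma^{n+1}\Big(\frac\delta{12}\Delta r^{n/2}-\eta L^D\Big)>0.$$
These are the two facts used in the proof of Theorem 4.3. If all $|\beta_j|=1$, then $\beta_0\mathbb E\xi\ge(1-\delta/4)^2(1-2\eta)\ge1-\delta$.

Finally, $G$ uses $2LD$ tasks and $\ln(1/\eta)=O(n^2\ln L+\ln(1/\delta))$, so the total number of tasks is polynomial. □

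### PROOF OF LEMMA 5.2

We use two standard facts [Ransford, 1995].

- *Two-constants theorem.* Let a function be subharmonic near a closed half-disc, at most 0 on the diameter and at most $M$ on the arc. At an interior point it is at most $M$ times the harmonic measure of the arc.
- *Bernstein's lemma.* A polynomial of degree at most $m$ that is bounded in modulus by $M$ on $[-\Lambda,\Lambda]$ is bounded by $M(1+\sqrt2)^m$ on $|z|\le\Lambda$.

**Lemma A.2.** *Let $h\ge2$ and $\Lambda\ge2h$. Let $f$ be an odd polynomial with $|f(u)|\le1+u^2$ on $[-\Lambda,\Lambda]$ and $|f(z)|\le e^{2\Lambda/h}$ on $|z|=\Lambda$. Then $|\mathbb Ef(y-p)|\le200/h$.*

*Proof.* On the upper half-disc of radius $\Lambda$, consider the subharmonic function $\ln|f(z)/(z+\iota)^2|$. It is at most 0 on the diameter and at most $2\Lambda/h$ on the arc. For $|z|\le\Lambda/2$, the harmonic measure of the arc is
$$\frac2\pi\arctan\frac{2\Lambda\,\mathrm{Im}\,z}{\Lambda^2-|z|^2}\le\frac{2|z|}\Lambda.$$
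Thus $|f(z)|\le e^4(1+h)^2\le123h^2$ on the upper half of $|z|\le h$, and on the lower half by oddness. By Cauchy's estimate, the coefficient of $z^l$ has modulus at most $123h^{2-l}$. The linear term does not contribute to $\mathbb Ef(y-p)$, and $|y-p|\le1$. Hence
$$|\mathbb Ef(y-p)|\le\sum_{l=3,5,\dots}123\,h^{2-l}\le164/h.\qquad\square$$

For a measure $Q$ on $\{\pm1\}^m$, write $Q^\circ(\omega)=\frac12(Q(\omega)-Q(-\omega))$ for its odd part. Let $\mathcal K$ be the convex hull of the vectors $Q_u^\circ/(1+u^2)$ for $|u|\le1/g$. In case (ii), also include the odd parts of all unit point masses, divided by $B$. The set $\mathcal K$ is compact, and $\mathcal K=-\mathcal K$. It suffices to show that $-Q_*^\circ\in\epsilon\mathcal K$, since the coefficients of the convex combination then give $\nu$ and $\tau$.

Suppose not. By separation, there is an odd function $H:\{\pm1\}^m\to\mathbb R$ with $|\langle H,\cdot\rangle|\le1$ on $\mathcal K$ and $|\langle H,Q_*\rangle|>\epsilon$. In terms of the Fourier coefficients of $H$, put
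$$f(u)=\langle H,Q_u\rangle=\sum_{J\subseteq[m]}\hat H(J)(gu)^{|J|}.$$
This is an odd polynomial of degree at most $m$. It satisfies $|f(u)|\le1+u^2$ for real $|u|\le1/g$, and $|\mathbb Ef(y-p)|>\epsilon$.

In case (i), take $\Lambda=1/g$, so that $m\le\Lambda/h$. For small $\gamma$ we have $\Lambda\ge2h$ and $1+\Lambda^2\le e^{\Lambda/h}$. Bernstein's lemma gives $|f(z)|\le(1+\Lambda^2)e^m\le e^{2\Lambda/h}$ on $|z|=\Lambda$.

In case (ii), we also have $|H|\le B$. Cauchy–Schwarz and Parseval's identity give $|f(z)|\le B(1+g^2|z|^2)^{m/2}$. Take $\Lambda=h\ln B$, which lies in $[2h,1/g]$ for small $\gamma$. On $|z|=\Lambda$,
$$\ln|f(z)|\le\ln B+\tfrac12mg^2h^2(\ln B)^2\le\tfrac32\ln B\le2\Lambda/h.$$

In both cases Lemma A.2 gives $|\mathbb Ef(y-p)|\le200/h=\epsilon$, a contradiction. □
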